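\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\RTD}{\mathrm{RTD}}

\begin{document}

\title{Teaching in short lessons for low VC-dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often a student must be corrected when each correction holds only a few examples.
The student makes guesses about an unknown concept from a finite class $C$.
A guess is a statement about the labels of at most $k$ points,
and a wrong guess is answered by a \emph{lesson}, which reveals these labels.
Let $M_k(C)$ be the number of lessons needed to identify the concept.
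Then $M_1$ is the mistake bound of self-directed learning,
and the least $k$ with $M_k\le 1$ is the recursive teaching (RT) dimension.

Let $d$ and $d^*$ be the VC-dimensions of $C$ and of its dual.
The argument by which Moran, Shpilka, Wigderson and Yehudayoff (2015) bounded the RT-dimension gives
$M_2(C)=O(dd^*\log\log|C|)=O(d2^d\log\log|C|)$.
For the RT-dimension, both the exponential and the double logarithm were later removed.
We show that for short lessons neither can be.
For every $k$ between $2$ and a constant fraction of $d$, the worst case of $M_k$ over large classes is
$$\Theta\left(\frac{d\,d^*}{k}\,\log\log|C|\right).$$
This holds for all $d,d^*$ in the range allowed by Assouad's bound, up to the constant in its exponent.
In terms of $d$ alone, $M_2(C)$ can be $\Omega(2^d\log\log|C|)$.

The double logarithm also occurs in geometry.
For lower halfspaces on $n$ points of $\R^3$, a single lesson of three examples suffices,
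while the worst-case number of lessons of two examples is $\Theta(\log\log n)$.
\end{abstract}

\newpage

\section{Introduction}

Learning theory has several ways to measure the help a student needs in order to identify a concept exactly.
The recursive teaching dimension (RT-dimension) \cite{ZLHZ,DFSZ} counts the examples in one well-chosen message.
The mistake bound of self-directed learning \cite{GS} counts messages of one example each.
The two relate to the VC-dimension very differently.
The first is at most quadratic in it \cite{HWLW},
and the second is unbounded already in VC-dimension three \cite{BEK}.

We ask what happens in between. \emph{How many messages are needed if each one holds $k$ examples?}
The question is suggested by the work of Moran, Shpilka, Wigderson and Yehudayoff \cite{MSWY},
who bounded the RT-dimension of a class $C$ of VC-dimension $d$ by\footnote{Logarithms are in base two.
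Constants in $O,\Omega,\Theta$ are absolute, unless a subscript shows what they depend on.}
$O(d2^d\log\log|C|)$.
Their proof selects examples two at a time, so it also bounds the number of messages of size two.
The later proofs that removed the dependence on $|C|$ select at least $d$ examples at a time,
and say nothing about shorter messages.

In this work we show that, for short messages, the bound that comes out of \cite{MSWY} is the right answer.
It is the product of the VC-dimension, the dual VC-dimension and $\log\log|C|$,
and we construct classes that require all three factors together.
Messages of size $k$ save only a factor of order $k$ until $k$ is linear in $d$,
at which point the dependence on $|C|$ disappears.

\subsection{VC-dimension}

\paragraph{VC-dimension and size.}
All classes $C\subseteq\{0,1\}^X$ in this text are nonempty, and $X$ is finite.
A set $Y\subseteq X$ is shattered if $C|_Y=\{0,1\}^Y$,
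and $\VC(C)$ is the largest size of a shattered set.

\begin{theorem}[Sauer-Shelah-Perles \cite{Sauer}]\label{thm:Sauer}
If $|X|=n$ and $\VC(C)\le d$, then $|C|\le\sum_{i=0}^d\binom ni$.
\end{theorem}

This sum is at most $(n+1)^d$, and for $1\le d\le n$ it is at most $(en/d)^d$.

\paragraph{VC-dimension and duality.}
View $C$ as a matrix, with a row for each concept and a column for each point.
The columns form the dual class, whose VC-dimension we denote by $\VC^*(C)$.
Assouad \cite{Assouad} showed that
$$\log \VC^*(C)<\VC(C)+1 \qquad\text{and}\qquad \log \VC(C)<\VC^*(C)+1.$$

\paragraph{VC-dimension and packing.}
The following theorem will be applied to the columns.

\begin{theorem}[Haussler \cite{Haussler}]\label{thm:Haussler}
Let $d\ge1$, let $\eps\in(0,1]$, and let $\mu$ be a distribution on $X$.
If $\VC(C)\le d$ and every two distinct concepts of $C$ disagree on a set of measure more than $\eps$,
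then $|C|\le e(d+1)(2e/\eps)^d\le(30/\eps)^d$.
\end{theorem}

\subsection{Teaching}

\paragraph{Recursive teaching dimension.}
A teaching set for $c$ in $C$ is a set of points on which $c$ differs from each other concept of $C$ \cite{GK}.
The RT-dimension $\RTD(C)$ is the least $k$ such that every subclass $V\subseteq C$
contains a concept with a teaching set of size at most $k$ in $V$ \cite{ZLHZ,DFSZ}.

\paragraph{Previous results.}
The bound $O(d2^d\log\log|C|)$ was proved in \cite{MSWY} both for the RT-dimension
and for the number of examples kept by a sample compression scheme.
For the RT-dimension it was improved to $O(d2^d)$ by Chen, Cheng and Tang \cite{CCT},
and to $O(d^2)$ by Hu, Wu, Li and Wang \cite{HWLW}.
A matching $\Omega(d^2)$ lower bound was recently given by Hanneke and Shaeiri \cite{HS}; see also \cite{BCIM,Quad}.
For sample compression, Moran and Yehudayoff \cite{MY} removed the dependence on $|C|$,
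and Cai et al.\ \cite{Cai} reached size $O(d^2\log^2d)$.
So in both of the original problems, neither $2^d$ nor $\log\log|C|$ is part of the answer.

\subsection{Lessons}

Suppose that the target concept is a nonempty interval in $\{1,\dots,n\}$.
A student may scan the points from the left, guessing the label $0$ until she is corrected,
and then guessing $1$ until she is corrected again.
She needs two corrections of one example each.
She may instead go over the pairs $x\le x'$ in order of decreasing distance,
guessing that $x$ and $x'$ are not both labeled $1$.
Now her first wrong guess gives the two endpoints.
She needs one correction of two examples.

\paragraph{The formal definition.}
Fix $k\ge1$ and an unknown target $c\in C$.
A \emph{guess} is a statement of the form ``$c|_Y\in G$'', where $|Y|\le k$ and $G\subseteq\{0,1\}^Y$.
If the statement is true, the teacher confirms it and says nothing else.
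If it is false, the teacher gives a \emph{lesson} by revealing $c|_Y$.
A student is a deterministic rule that chooses each guess according to the earlier answers, and eventually stops.
She identifies $C$ if different targets in $C$ lead to different sequences of answers.
Define $M_k(C)$ as the minimum, over all students that identify $C$, of the number of lessons for the worst target.
This number does not increase when $k$ grows or when concepts are removed.

\paragraph{Connections to learning.}
The number $M_1(C)$ is the self-directed mistake bound of Goldman and Sloan \cite{GS}.
For $k=2$ the student may also guess that two points have the same label, without saying which label.
At the other end (Claim~\ref{clm:merge}),
$$M_k(C)\le1 \iff \RTD(C)\le k, \qquad\text{and in general}\qquad \RTD(C)\le k\,M_k(C).$$
For $k=1$ the last inequality is due to Doliwa et al.\ \cite{DFSZ}.

\paragraph{Previous results.}
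We have not found $M_k$ in the literature for intermediate values of $k$,
but two known proofs about teaching sets give upper bounds on it.
Since the statements differ from the original ones, we include the proofs,
in Section~\ref{sec:cells} and Appendix~\ref{sec:long}.

\begin{theorem}[by the arguments of \cite{MSWY} and \cite{HWLW}]\label{thm:upper}
Let $d,d^*\ge1$, and let $C$ satisfy $\VC(C)\le d$, $\VC^*(C)\le d^*$ and $|C|\ge4$.
\begin{enumerate}
\item If $k\ge2$ then $M_k(C)=O\left(1+\frac{dd^*}{k}\log\log|C|\right)$.
\item $M_{50d}(C)\le5d$, and if $k\ge50d$ then $M_k(C)=O(1+d^2/k)$.
\end{enumerate}
\end{theorem}

The second bound is tight, by the quadratic lower bound on the RT-dimension.
That lower bound, however, does not grow with $|C|$.
For $k=1$, Ben-David, Eiron and Kushilevitz \cite{BEK} built classes of VC-dimension three
with arbitrarily large $M_1$ (see also \cite{DH}).

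The closest earlier work for $k\ge2$ is by Compton, Pabbaraju and Zhivotovskiy \cite{CPZ}.
They study the greedy procedure that builds one teaching set by repeatedly fixing the $k$ labels that leave the fewest concepts.
They give classes of VC-dimension at most $4k+1$ on which it runs for at least $\frac12\log\log|C|-O_k(1)$ steps.
Their result concerns one procedure, and neither implies nor follows from a lower bound on $M_k$.
It also does not exhibit the factors $d^*$ or $2^d$.

\paragraph{Our contribution.}
Our main result is that the first bound in Theorem~\ref{thm:upper} cannot be improved by any student.
The proof is in Section~\ref{sec:main}.

\begin{theorem}[Short lessons]\label{thm:main}
There is a constant $\alpha>0$ for which the following holds.
Let $k,d,d^*$ be positive integers with
$$2\le k\le\alpha d,\qquad \log d^*\le\alpha d,\qquad \log d\le\alpha d^*,$$
and let $N$ be large enough in terms of $d$ and $d^*$.
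Among classes with $\VC(C)\le d$, $\VC^*(C)\le d^*$ and $|C|\le N$, the maximum of $M_k(C)$ is
$$\Theta\left(\frac{d\,d^*}{k}\,\log\log N\right).$$
\end{theorem}

The two conditions relating $d$ and $d^*$ are Assouad's inequalities, up to the constant $\alpha$.
Taking $d$ large and $d^*=\lfloor2^{\alpha d}\rfloor$ shows how abruptly the behavior changes with $k$.
With $50d$ examples per lesson, $5d$ lessons always suffice.
With $\lfloor \alpha d\rfloor$ examples per lesson, $2^{\Omega(d)}\log\log|C|$ lessons may be needed.

For lessons of two examples we also determine the base of the exponent.
The next theorem matches the expression $d2^d\log\log|C|$ of \cite{MSWY} up to a factor $O(d)$.

\begin{theorem}[Exponential dependence]\label{thm:exp}
For every $d\ge11$ and every $N$ large enough in terms of $d$,
there is a class $C$ with $\VC(C)\le d$, $|C|\le N$ and
$$M_2(C)\ge2^{d-4}\log\log N.$$
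\end{theorem}

Finally, the double logarithm appears for a familiar class.
The \emph{lower halfspace} of an affine function $f:\R^2\to\R$ labels $(u,v,w)\in\R^3$ by $1$ iff $w<f(u,v)$.
On a finite set of points, lower halfspaces form a subclass of a maximum class of VC-dimension at most three
(move the points into general position).
Their RT-dimension is therefore at most three \cite{DFSZ}, and so $M_3\le1$.

\begin{theorem}[Halfspaces]\label{thm:half}
Let $n\ge4$. Lower halfspaces on any set of at most $n$ points of $\R^3$ satisfy $M_2=O(\log\log n)$.
On some such set they satisfy $M_2\ge\log\log n-4$.
\end{theorem}

Theorems~\ref{thm:exp} and~\ref{thm:half} are proved in Section~\ref{sec:two}.
All three constructions follow the plan of \cite{BEK},
in which every possible lesson leaves an entire copy of a smaller hard class.
Concepts that are free on one block of the domain and prescribed outside it also appear in \cite{HS}.
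Our task is to make the classes grow as slowly as the upper bound permits, while keeping their dimensions small.

\subsection{Discussion and open problems}

Two gaps remain.
In terms of $d$ alone, the worst-case coefficient of $\log\log|C|$ in $M_2$ lies between $\Omega(2^d)$ and $O(d2^d)$.
Theorem~\ref{thm:main} does not decide between them, because it requires $d^*\le2^{\alpha d}$.
Also, the lesson size at which $|C|$ stops mattering is located only between $\alpha d$ and $50d$.
What is its exact value?

Our lower bounds are for deterministic students.
Do they hold for the expected number of lessons of a randomized student, when the target is fixed in advance?

\section{Cells and the dual class}\label{sec:cells}

A \emph{$k$-cell} of a class $V$ is a nonempty set of the form $\{c\in V: c|_Y=y\}$ with $|Y|\le k$.
The next lemma expresses $M_k$ through cells.
For $k=1$ it is close to the characterizations in \cite{BEK,DH}.

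\begin{lemma}\label{lem:rec}
If $|C|=1$ then $M_k(C)=0$. Otherwise,
$$M_k(C)=1+\max_{V\subseteq C,\ |V|\ge2}\ \ \min_{W\text{ a $k$-cell of }V}M_k(W).$$
\end{lemma}

\begin{proof}
The first statement is clear. Let $t$ be the value of the maximum.

For the upper bound, let $V$ be the set of concepts consistent with the answers so far.
While $|V|\ge2$, the student picks a $k$-cell $W=\{c\in V:c|_Y=y\}$ with $M_k(W)\le t$, and guesses that $c|_Y\ne y$.
If she is right, $V$ shrinks and she repeats.
If she is wrong, the target is in $W$, and she finishes with at most $t$ more lessons.

For the lower bound, let $V$ attain the maximum, and fix a student that identifies $C$.
She distinguishes the targets in $V$, so there is a first guess that is wrong for some $c\in V$.
Let $Y$ be its set of points, and let $W=\{c'\in V:c'|_Y=c|_Y\}$.
All targets in $W$ produce the same answers up to and including this lesson.
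The rest of her strategy therefore identifies $W$,
and takes at least $M_k(W)\ge t$ further lessons on one of these targets.
\end{proof}

In particular, $M_k$ is unchanged by adding points on which the class is constant.

\begin{claim}\label{clm:merge}
For all $i,k\ge1$ we have $M_{ik}(C)\le\lceil M_k(C)/i\rceil$.
Moreover, $M_k(C)\le1$ iff $\RTD(C)\le k$. Consequently $\RTD(C)\le kM_k(C)$.
\end{claim}

\begin{proof}
We show by induction on $t$ that $M_k(C)\le it$ implies $M_{ik}(C)\le t$.
For $t=0$ the class has a single concept.
Let $t\ge1$, and let $V\subseteq C$ have at least two concepts.
By Lemma~\ref{lem:rec}, every class with at least two concepts has a $k$-cell with strictly smaller $M_k$.
Starting from $V$, pass to such a cell $i$ times, stopping early if one concept is left.
The result is an $ik$-cell $W$ of $V$ with $M_k(W)\le i(t-1)$, so $M_{ik}(W)\le t-1$.
Lemma~\ref{lem:rec} now gives $M_{ik}(C)\le t$.

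By the same lemma, $M_k(C)\le1$ iff every subclass has a $k$-cell of size one, that is, iff $\RTD(C)\le k$.
For the last statement, which is trivial when $|C|=1$, take $i=M_k(C)$.
\end{proof}

We now recall the argument of \cite{MSWY}, which finds a small $2$-cell between two nearly equal columns.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, item 1]
Put $\Delta=dd^*$.
Let $V\subseteq C$ have at least three concepts, and let $n\ge2$ be the number of its distinct columns.
Let $\eps$ be the least fraction of $V$ on which two distinct columns differ.
Theorem~\ref{thm:Haussler}, applied to the columns with every $\eps'<\eps$, gives $n\le(30/\eps)^{d^*}$.
By Theorem~\ref{thm:Sauer},
$$|V|\le(2n)^d\le(60/\eps)^\Delta.$$
The two closest columns thus define a $2$-cell $W$ with $|W|\le\eps|V|\le60|V|^{1-1/\Delta}$.
In terms of $\lambda(V)=\log|V|-6\Delta$, this implies $\lambda(W)\le(1-1/\Delta)\lambda(V)$.

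Every class with at least two concepts has a $1$-cell of at most half its size, so $M_2(V)\le\log|V|$ for all $V$.
This is the case $t=0$ of the statement
$$\lambda(V)\le e^{t/\Delta}\ \Longrightarrow\ M_2(V)\le t+6\Delta+1 ,$$
and the induction step follows from the previous paragraph and Lemma~\ref{lem:rec}.
Hence $M_2(C)=O(\Delta\log\log|C|)$.
For general $k$, apply Claim~\ref{clm:merge} to lessons of size two with $i=\lfloor k/2\rfloor$.
\end{proof}

\section{Lessons of two examples}\label{sec:two}

Here we prove Theorems~\ref{thm:exp} and~\ref{thm:half}.
Both proofs repeat the following step.
Take many disjoint copies of the domain of a class $C$, called blocks.
Assign to each block a \emph{background}, which is a labeling of all the other blocks.
A concept of the new class $C'$ chooses a home block,
equals a concept of $C$ there, and equals the background of its home elsewhere.
Suppose that
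\begin{equation}\label{eq:back}
\begin{array}{c}
\text{every labeling of at most two points is given by}\\
\text{the background of a block that contains neither point.}
\end{array}
\end{equation}
Then $|C'|\ge2$, and every $2$-cell of $C'$ contains all the concepts with some fixed home.
These form a copy of $C$ with constant points added.
By Lemma~\ref{lem:rec}, $M_2(C')\ge M_2(C)+1$.

\subsection{Exponential dependence}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $D=2^{d-3}$. We build classes $C_t$ on grids $X_t=[L_t]^D$.
A \emph{slab} is the indicator function of a set $\{x:x_i=u\}$.
Let $G_t$ consist of the $DL_t$ slabs of $X_t$ and the two constant functions.

Start with $L_0=1$ and a single concept.
Given $C_t$, let
$$a_t=\left\lceil(9DL_t)^{1/(D-1)}\right\rceil,\qquad L_{t+1}=a_tL_t.$$
Partition $X_{t+1}$ into $a_t^D$ translates of $X_t$, which are the blocks.
Since $a_t^D\ge9DL_{t+1}\ge3|G_{t+1}|$,
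we can assign backgrounds from $G_{t+1}$ so that each function is assigned to at least three blocks.
Let $C_{t+1}$ be the resulting class.
Two distinct points differ in some coordinate, so $G_{t+1}$ gives them all four labelings.
Among three blocks, one contains neither point.
Thus \eqref{eq:back} holds, and $M_2(C_t)\ge t$ for all $t$.

\medskip\noindent\emph{The size.}
Let $\lambda_t=\log(9DL_t)+D-1$.
Then $\log a_t\le\lambda_t/(D-1)$, and so $\lambda_{t+1}\le e^{1/(D-1)}\lambda_t$.
Also $|C_t|\le L_t^D$ by induction. Therefore
$$\log\log|C_t|\le\frac{t\log e}{D-1}+O_d(1).$$
Since $(D-1)/\log e>D/2$, for large $N$ the choice $t=\lceil\frac D2\log\log N\rceil$ gives $|C_t|\le N$.

\medskip\noindent\emph{The VC-dimension.}
We show by induction that $C_t\cup G_t$ shatters no set of size $m=d+1\ge12$.
This is clear for $t=0$. Let $S\subseteq X_{t+1}$ have size $m$.
The restriction of a slab to a block is a slab or zero,
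so the restriction of $C_{t+1}\cup G_{t+1}$ to a block is contained in $C_t\cup G_t$.
If $S$ lies in one block, we are done.

Otherwise, the blocks cut $S$ into nonempty parts $S_1,\dots,S_p$ with $p\ge2$.
The concepts whose home meets $S$ give at most $\sum_j2^{|S_j|}\le2^{m-1}+2$ patterns on $S$.
Every other pattern comes from $G_{t+1}$.
Parallel slabs are disjoint, so $G_{t+1}$ gives at most $3D+1$ patterns with more than $m/4$ ones.
By Hoeffding's inequality, there are at most $2^me^{-m/8}\le2^{m-2}$ patterns with at most $m/4$ ones.
The total is at most
$$2^{m-1}+2^{m-2}+3D+3<2^m,$$
because $2^{m-2}=4D$ and $D>3$.
\end{proof}

\subsection{Halfspaces}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
The upper bound follows from Theorems~\ref{thm:Sauer} and~\ref{thm:upper} and Assouad's bound.

For the lower bound, let $P\subset\R^3$ have $n$ points.
Let $F$ be a finite nonempty set of affine functions whose graphs avoid $P$,
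and let $C$ be the class that their lower halfspaces induce on $P$.
We construct another such pair, with $28n(n+1)$ points, whose class has $M_2\ge M_2(C)+1$.
The blocks will be thin needles, each lying along the boundary of its own background.

\medskip\noindent\emph{A planar configuration.}
After a small perturbation and an affine change of the first coordinate,
the first coordinates of the points of $P$ form a set $U\subset(0,1)$ of size $n$.
Choose two numbers in each of the $n+1$ components of $(0,1)\setminus U$, and translate them by $0,1,\dots,6$.
Call the resulting numbers $\theta_1<\dots<\theta_J$, where $J=14(n+1)$.
For $j=1,\dots,J$ in turn, choose $\tau_j\in\{0,\dots,6\}$ so that
$$\tau_j-\lfloor\theta_j\rfloor\in\{1,2,3\}\pmod 7\qquad\text{and}\qquad\tau_j\notin\{\tau_{j-1},\tau_{j-2}\},$$
ignoring undefined terms.
The $j$th vertical needle is the set $\{\theta_j\}\times(U+\tau_j)$,
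and its function is $g_j(u,v)=(-1)^j(u-\theta_j)$.
The $J$ horizontal needles and their functions are obtained by exchanging the two coordinates.
The $2J$ needles are disjoint,
and each function vanishes on its own needle and at no point of another needle.

We claim that any two distinct points $p,p'$ of the needles receive all four patterns of nonzero signs.
One coordinate of $p$ lies in $U+\{0,\dots,6\}$, hence strictly between $\theta_2$ and $\theta_{J-1}$.
In this coordinate, both points are above $\theta_1,\theta_2$ or both are below $\theta_{J-1},\theta_J$.
Consecutive functions have opposite orientations, so we get $(+,+)$ and $(-,-)$.
For the other two patterns, it suffices to find a coordinate in which two consecutive $\theta$'s lie strictly between the points.
Up to symmetry there are three cases.
\begin{enumerate}
\item Both points are on vertical needles, and their second coordinates differ.
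These are distinct elements of $U+\{0,\dots,6\}$, so two $\theta$'s lie between them.
\item The points are on vertical needles $j\ne j'$, and their second coordinates agree.
Then $\tau_j=\tau_{j'}$, so $|j-j'|\ge3$, and the first coordinate works.
\item The point $p$ is on vertical needle $j$, and $p'$ is on horizontal needle $j'$.
Their integer parts are $(\lfloor\theta_j\rfloor,\tau_j)$ and $(\tau_{j'},\lfloor\theta_{j'}\rfloor)$.
These differ, as no two elements of $\{1,2,3\}$ sum to $0$ modulo $7$.
In a coordinate where they differ, one value lies in some $U+\tau$ and the other lies outside $(\tau,\tau+1)$.
The first two or the last two $\theta$'s of that interval lie between them.
\end{enumerate}

\noindent\emph{Lifting to space.}
Let $\eta>0$. For vertical needle $j$, map each $(u,v,w)\in P$ to the point
$$(u',v',w')=\left(\theta_j+\eta v,\ \ u+\tau_j,\ \ (-1)^j\eta v+\eta^2w\right),$$
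and map each $f\in F$ to the affine function
$$f_j(u',v')=g_j(u',v')+\eta^2f\left(v'-\tau_j,\ (u'-\theta_j)/\eta\right).$$
Treat the horizontal needles symmetrically.
Since $w'-f_j(u',v')=\eta^2(w-f(u,v))$, the function $f_j$ labels its own copy of $P$ as $f$ labels $P$.
As $\eta\to0$, each copy of $P$ tends to its needle at height zero, and the coefficients of $f_j$ tend to those of $g_j$.
So for small $\eta$, the graph of $f_j$ avoids the other copies,
and it labels their points according to the sign of $g_j$ at the limit points, whatever $f$ is.
These labels are the backgrounds, and the claim above is condition \eqref{eq:back}.

Start with one point and one function.
After $t$ steps we have $M_2\ge t$ on $n_t$ points, where $56n_{t+1}\le(56n_t)^2$.
Hence $n_t\le56^{2^t}\le2^{2^{t+3}}$, which gives the bound.
\end{proof}

\section{Lessons of $k$ examples}\label{sec:main}

This section proves the lower bound in Theorem~\ref{thm:main}.
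We first explain the idea.

The classes in the proof of Theorem~\ref{thm:exp} have disjoint blocks, and hence no more concepts than points.
The factor $d$ in the upper bound comes from Theorem~\ref{thm:Sauer},
so to gain it we want about $n^r$ concepts on $n$ points, with $r$ proportional to $d$.
For this the blocks must overlap heavily, and overlaps tend to create shattered sets.

We use a tree of nested random sets, in which each level shrinks a set of size $n$ by a factor of $n^{\Theta(1/D)}$.
Here $D$ is proportional to $d^*$.
Union bounds control the overlaps as long as all sizes are fixed powers of one another.
So after a \emph{phase} of about $D\log D$ levels we pass to very small sets, which hardly meet the others,
and start afresh inside each of them.
The phase lowers $\log\log n$ by $O(\log D)$, and so does the restart.
Restarting therefore costs only a constant factor.

Section~\ref{sec:trees} defines the class of a tree of sets, and Section~\ref{sec:dims} bounds its two dimensions.
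Section~\ref{sec:phase} builds one phase, and Section~\ref{sec:count} joins the phases and counts the lessons.

\subsection{Block trees: defining the class}\label{sec:trees}

A \emph{block tree} over $X$ is a finite rooted tree with a set $B(v)\subseteq X$, called a block, at each node $v$.
The block of the root is $X$, and the block of a child is contained in the block of its parent.
The root has depth $0$. For a node $v$, define $c_v:X\to\{0,1\}$ by
$$c_v(x)=\max\{\mathrm{depth}(u): u\text{ is on the path from the root to }v,\ x\in B(u)\}\ \bmod 2.$$
The \emph{class of the tree} is $\{c_\ell:\ell\text{ is a leaf}\}$.
Let $C_v$ be the subclass given by the leaves of the subtree of $v$.
All concepts in $C_v$ agree outside $B(v)$.

A node $v$ is \emph{$r$-rich} if $B(v)\ne\emptyset$ and,
for all $Z\subseteq Y\subseteq B(v)$ with $|Y|\le r$, some child $w$ of $v$ has $B(w)\cap Y=Z$.

\begin{lemma}\label{lem:rich}
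If $v$ and all its children are $r$-rich, then
$$M_r(C_v)\ge1+\min\{M_r(C_u):u\text{ is a grandchild of }v\}.$$
\end{lemma}

\begin{proof}
Let $j$ be the depth of $v$. Let $Y\subseteq B(v)$ have at most $r$ points, and let $y\in\{0,1\}^Y$.
Put $Z=\{x\in Y:y(x)\not\equiv j\pmod 2\}$.
Choose a child $w$ of $v$ with $B(w)\cap Y=Z$, and a child $u$ of $w$ with $B(u)\cap Z=\emptyset$.
On every path through $u$, the points of $Y\setminus Z$ last appear at depth $j$, and those of $Z$ at depth $j+1$.
So all concepts of $C_u$ equal $y$ on $Y$.

Taking $|Y|=1$ shows that $|C_v|\ge2$.
Since $C_v$ is constant outside $B(v)$, every $r$-cell of $C_v$ is defined by points of $B(v)$, and so contains some $C_u$.
Apply Lemma~\ref{lem:rec}.
\end{proof}

\subsection{The two dimensions}\label{sec:dims}

Two nodes are incomparable if neither lies on the path from the root to the other.
A block tree is \emph{$(a,s)$-thin} if the blocks of every $a$ pairwise incomparable nodes have fewer than $s$ points in common.
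Thinness bounds both dimensions, with the roles of $a$ and $s$ exchanged.

\begin{lemma}\label{lem:thin}
Let $a,s\ge2$. The class $C$ of an $(a,s)$-thin block tree satisfies
$$\VC(C)=O(s+\log a)\qquad\text{and}\qquad\VC^*(C)=O(a+\log s).$$
\end{lemma}

\begin{proof}
\emph{The VC-dimension.}
Let $S$ be a shattered set of size $m\ge s$.
Call a node $v$ heavy if $|B(v)\cap S|\ge s$. The root is heavy.
If $v$ is the last heavy node on the path to a leaf $\ell$,
then $c_\ell$ and $c_v$ differ on fewer than $s$ points of $S$.
So each pattern $c_v|_S$ of a heavy node accounts for at most $(em/s)^s$ patterns of $C$.

For a set $Z\subseteq S$ of size $s$, the nodes whose blocks contain $Z$ form a subtree that contains the root.
Its leaves are pairwise incomparable, so there are fewer than $a$ of them.
The heavy nodes are therefore covered by at most $a\binom ms$ paths from the root.
Each such path splits into at most $m+1$ intervals on which $B(v)\cap S$ is fixed.
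Within an interval, $c_v|_S$ depends only on the parity of the depth of $v$.
Altogether
$$2^m\le2(m+1)\,a\,(em/s)^{2s},$$
which implies $m=O(s+\log a)$.

\medskip\noindent\emph{The dual VC-dimension.}
Let $\ell_1,\dots,\ell_m$ be leaves, with $m\ge a$,
such that the vector $(c_{\ell_1}(x),\dots,c_{\ell_m}(x))$ takes all $2^m$ values.
Let $T$ be the union of the paths from the root to these leaves.
For $v\in T$, let $I(v)$ be the set of $i$ such that $v$ is on the path to $\ell_i$.
These sets are nonempty, nested for comparable nodes, and disjoint for incomparable nodes.
Hence there are fewer than $2m$ distinct ones.
The \emph{type} of $v$ consists of $I(v)$ and the parity of its depth. There are fewer than $4m$ types.

For a point $x$, the nodes of $T$ whose blocks contain $x$ form a subtree that contains the root.
Let $\Lambda(x)$ be the set of leaves of this subtree.
We claim that the set of types occurring in $\Lambda(x)$ determines every $c_{\ell_i}(x)$.
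If $i\in I(v)$ for some $v\in\Lambda(x)$, then $v$ is the last node on the path to $\ell_i$ whose block contains $x$,
and its parity is part of its type.
Otherwise, that last node is the deepest of the lowest common ancestors of $\ell_i$ with the nodes $v\in\Lambda(x)$.
Each of these is determined by $I(v)$,
since it is also the lowest common ancestor of $\ell_i$ and $\ell_j$ for any $j\in I(v)$.
This proves the claim.
So the points with $|\Lambda(x)|<a$ give at most $(4em/a)^a$ vectors.

It remains to count the points with $|\Lambda(x)|\ge a$.
Pick $a$ nodes of $\Lambda(x)$, and replace each node $v$ by the highest node $v'\in T$ with $I(v')=I(v)$.
The new nodes are pairwise incomparable, and their blocks contain $x$.
There are at most $\binom{2m}{a}$ possibilities for the set of new nodes,
and by thinness each arises from fewer than $s$ points. Altogether
$$2^m\le(s+1)(4em/a)^a,$$
which implies $m=O(a+\log s)$.
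\end{proof}

\subsection{One phase}\label{sec:phase}

Fix an integer $r\ge2$ and a power of two $D\ge2$. Set
\begin{align*}
h&=D\log(2D), & a_1&=2A+1, & a_2&=4D+2,\\
A&=2D^2+D, & s_1&=2r+4, & s_2&=(r+1)Aa_2+1.
\end{align*}
Note that $s_2\ge s_1$. Call a block tree \emph{thin} if it is both $(a_1,s_1)$-thin and $(a_2,s_2)$-thin.
We use the first property for the VC-dimension and the second for the dual.
By Lemma~\ref{lem:thin}, there is an absolute constant $K\ge1$ such that the class of a thin tree satisfies
\begin{equation}\label{eq:dims}
\VC(C)\le K(r+\log D)\qquad\text{and}\qquad\VC^*(C)\le K(D+\log r).
\end{equation}

\begin{lemma}\label{lem:phase}
For every integer $m$ that is large enough in terms of $r$ and $D$,
there is a block tree over a set of size $m^{2A}$, with all leaves at depth $h+1$, such that:
\begin{enumerate}
\item\label{it:rich} Every node of depth less than $h$ is $r$-rich.
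\item\label{it:thin} The nodes of depth at most $h$ form a thin tree.
\item\label{it:leaf} The block of every leaf has exactly $m$ points,
and shares fewer than $s_1$ points with the block of each node that is incomparable with this leaf.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=m^2$ and $|X|=n=q^A$. All limits are as $q\to\infty$ with $r,D$ fixed.
Let $L_1\ge\dots\ge L_h$ be the sequence in which each of the numbers
$$q^D,\ q^{D/2},\ q^{D/4},\ \dots,\ q$$
appears $D$ times, and let $n_j=n/(L_1\cdots L_j)$.
The exponents sum to $D(2D-1)$, so $n_h=q^{2D}$.
If $L_j=q^b$ then $L_{j+1}\cdots L_h\le q^{2Db}$. Therefore
\begin{equation}\label{eq:nj}
n_j\le L_j^{4D}\qquad\text{for }1\le j\le h.
\end{equation}

For $1\le j\le h$, give every node of depth $j-1$ exactly $L_j^{r+1}$ children.
This creates at most $(h+1)n^{r+1}$ nodes, a number polynomial in $q$.
For each node $v$ of depth $j\ge1$, let $E(v)\subseteq X$ contain each point with probability $1/L_j$,
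with all choices independent.
Let $B(v)$ be the intersection of $E(v)$ with the block of the parent of $v$.
We show that each of the following four properties holds with probability tending to one.

\medskip\noindent\emph{All traces occur.}
Fix a node $v$ of depth $j-1<h$, and sets $Z\subseteq Y\subseteq X$ with $|Y|\le r$.
A child $w$ has $E(w)\cap Y=Z$ with probability at least $L_j^{-r}$.
The probability that no child does is at most $e^{-L_j}\le e^{-q}$.
There are polynomially many triples $(v,Y,Z)$, so with probability tending to one each has such a child.
If $Y\subseteq B(v)$, this child satisfies $B(w)\cap Y=Z$.

\medskip\noindent\emph{The tree is $(a_1,s_1)$-thin.}
Consider the union of the paths from the root to $a_1$ pairwise incomparable nodes.
Let $e_j$ be the number of its nodes at depth $j$.
Then $e_j\le a_1$ and $e_1+\dots+e_h\ge a_1$.
Choosing the nodes level by level,
there are at most $\prod_j(a_1L_j^{r+1})^{e_j}$ such unions with given $e_1,\dots,e_h$.
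A fixed set of $s_1$ points lies in all blocks of such a union with probability $\prod_jL_j^{-s_1e_j}$.
Since $r+1-s_1\le-s_1/2$ and $L_j\ge q$, the probability of a violation is at most
$$O_{r,D}(1)\cdot n^{s_1}q^{-a_1s_1/2}=O_{r,D}(1)\cdot q^{-s_1/2}.$$

\noindent\emph{The tree is $(a_2,s_2)$-thin.}
Fix $a_2$ pairwise incomparable nodes. Let $v$ be a deepest one, and let $j$ be its depth.
A given point lies in $B(v)$ with probability $n_j/n$.
Each other node $w$ is off the path to $v$ and has depth at most $j$,
so the point lies in $E(w)$ independently, with probability at most $1/L_j$.
By \eqref{eq:nj}, the expected number of points common to all $a_2$ blocks is at most
$$n_jL_j^{-(a_2-1)}\le1/L_j\le1/q.$$
Different points are independent, so there are at least $s_2$ common points with probability at most $q^{-s_2}$.
The number of choices of the nodes is $O_{r,D}(1)\cdot q^{(r+1)Aa_2}=O_{r,D}(1)\cdot q^{s_2-1}$,
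and the union bound tends to zero.

\medskip\noindent\emph{Intersections have their typical size.}
Let $v$ have depth $h$. For $1\le j\le h$, let $W_j(v)$ be the set of siblings of the depth-$j$ node on the path to $v$.
For $w\in W_j(v)$, the variables $|B(v)|$ and $|B(v)\cap B(w)|$ are binomial,
with means $n_h$ and $n_h/L_j\ge q^D$.
By Chernoff's bound and a union bound, with probability tending to one,
\begin{equation}\label{eq:typ}
|B(v)|\ge n_h/2\qquad\text{and}\qquad|B(v)\cap B(w)|\le2n_h/L_j
\end{equation}
for all such $v,j,w$.

\medskip
Fix an outcome with all four properties.
By \eqref{eq:typ} all blocks are nonempty, so items~\ref{it:rich} and~\ref{it:thin} hold.
It remains to add the leaves.
Give each node $v$ of depth $h$ a single child $\ell$,
and consider a uniformly random subset of $B(v)$ of size $m$.
By \eqref{eq:typ} and $m\le\sqrt{L_j}$, for $w\in W_j(v)$ this subset has at least $s_1$ points in $B(w)$ with probability at most
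$$\binom m{s_1}\left(\frac4{L_j}\right)^{s_1}\le4^{s_1}L_j^{-s_1/2}=4^{s_1}L_j^{-(r+2)}.$$
Since $|W_j(v)|\le L_j^{r+1}$, the sum over all $j$ and $w$ is at most $4^{s_1}h/q<1$.
So some subset has fewer than $s_1$ points in every such $B(w)$, and we take it as $B(\ell)$.
Every node incomparable with $\ell$ lies in the subtree of one of these nodes $w$.
This gives item~\ref{it:leaf}.
\end{proof}

\subsection{The number of lessons}\label{sec:count}

Let $m_0$ be such that Lemma~\ref{lem:phase} holds for all $m\ge m_0$, and let $m_{t+1}=m_t^{2A}$.
We define block trees $T_t$ over sets of size $m_t$.
The tree $T_0$ is a single node.
To get $T_{t+1}$, take the tree of Lemma~\ref{lem:phase} with $m=m_t$.
Make each of its leaves $\ell$ the root of a copy of $T_t$, using any bijection between the domain of $T_t$ and $B(\ell)$.
Let $C_t$ be the class of $T_t$.

\begin{lemma}\label{lem:join}
For every $t$, the tree $T_t$ is thin and $M_r(C_t)\ge th/2$.
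\end{lemma}

\begin{proof}
We prove thinness by induction; it is trivial for $T_0$.
Consider two or more pairwise incomparable nodes of $T_{t+1}$ whose blocks have at least $s_1$ points in common.
Suppose that one of them, $u$, lies in the copy of $T_t$ rooted at $\ell$, and another, $u'$, lies outside this copy.
Then $u'$ is incomparable with $\ell$.
It is either a node of the top phase or lies below another leaf of that phase.
In both cases item~\ref{it:leaf} of Lemma~\ref{lem:phase} gives
$$|B(u)\cap B(u')|\le|B(\ell)\cap B(u')|<s_1,$$
a contradiction.
So either all the nodes lie in one copy of $T_t$, or all have depth at most $h$.
Since $s_2\ge s_1$, a violation of either thinness condition
would contradict the induction hypothesis or item~\ref{it:thin} of Lemma~\ref{lem:phase}.

The tree $T_t$ consists of $t$ layers of phases,
and each phase begins with $h$ levels of $r$-rich nodes, where $h$ is even.
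Going up from the leaves, Lemma~\ref{lem:rich} gains one lesson for every two of these levels.
On the other levels nothing is lost, since the class of a node contains the classes of its children.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is item 1 of Theorem~\ref{thm:upper}.
For the lower bound, let $\alpha=1/(2K)$, with $K$ as in \eqref{eq:dims}.
Let $r=\lfloor\alpha d\rfloor$, and let $D$ be the largest power of two that is at most $\alpha d^*$.
Then $r\ge k\ge2$. Also $d\ge4$, so $\alpha d^*\ge\log d\ge2$ and $D\ge2$.
By Lemma~\ref{lem:join} and \eqref{eq:dims}, for every $t$,
$$\VC(C_t)\le K(\alpha d+\log d^*)\le d\qquad\text{and}\qquad\VC^*(C_t)\le K(\alpha d^*+\log d)\le d^*.$$

By Theorem~\ref{thm:Sauer}, $|C_t|\le(m_t+1)^d$.
Take the largest $t$ with $(m_t+1)^d\le N$.
Since $\log m_t=(2A)^t\log m_0$ and $2A\le(2D)^3$, we have
$$t\ge\frac{\log\log N}{3\log(2D)}-O_{d,d^*}(1).$$
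Recalling that $h=D\log(2D)$, Lemma~\ref{lem:join} gives
$$M_r(C_t)\ge\frac D6\log\log N-O_{d,d^*}(1).$$
Finally, let $i=\lfloor r/k\rfloor\ge r/(2k)$.
By Claim~\ref{clm:merge}, $M_r(C_t)\le M_{ik}(C_t)\le M_k(C_t)/i+1$.
For large $N$ we conclude that
$$M_k(C_t)\ge\frac r{2k}\cdot\frac D7\log\log N\ge\frac{\alpha^2}{56}\cdot\frac{d\,d^*}k\log\log N ,$$
where we used $r\ge\alpha d/2$ and $D\ge\alpha d^*/2$.
\end{proof}

\begin{remark}
The class in this proof does not depend on $k$.
A single class has $M_k=\Theta(\frac{dd^*}k\log\log N)$ for all $2\le k\le\alpha d$, and $M_{50d}\le5d$.
\end{remark}

\appendix

\section{Long lessons}\label{sec:long}

For completeness we prove item 2 of Theorem~\ref{thm:upper}.
The exchange argument is that of Hu, Wu, Li and Wang \cite{HWLW}, which builds on \cite{MSWY,CCT}.
Let $\pi_V(m)$ be the largest number of patterns of a class $V$ on a set of at most $m$ points.

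\begin{lemma}\label{lem:exchange}
Let $2\le m\le5d$, and let $W$ be a smallest $50d$-cell of $V$.
If $|W|\ge2$ then $\pi_V(m)\ge1.9\,\pi_W(m-1)$.
\end{lemma}

\begin{proof}
Write $W=\{c\in V:c|_Y=y\}$.
We have $|Y|=50d$, since otherwise one more point would give a smaller cell.
Let $Z$ be a set of at most $m-1$ points on which $W$ has $\pi_W(m-1)\ge2$ patterns.
Say that a pattern $z\in W|_Z$ forces $x\in Y$ if every $c\in V$ with $c|_Z=z$ has $c(x)=y(x)$.
If $z$ forced $5d$ points of $Y$, we could replace these points by $Z$
and obtain the smaller $50d$-cell $\{c\in W:c|_Z=z\}$.
So each pattern forces at most a tenth of $Y$,
and some $x\in Y$ is forced by at most a tenth of the patterns.
Each remaining pattern has two extensions to $Z\cup\{x\}$ in $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, item 2]
We show by induction on $1\le m\le5d$ that $\pi_V(m)<1.9^m$ implies $M_{50d}(V)\le m$.
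For $m=1$ the class has a single concept.
For $m\ge2$ the assumption passes to every subclass of $V$.
By Lemma~\ref{lem:exchange}, a smallest $50d$-cell $W$ of the subclass
has a single concept or satisfies $\pi_W(m-1)<1.9^{m-1}$.
In both cases $M_{50d}(W)\le m-1$, and Lemma~\ref{lem:rec} completes the step.

By Theorem~\ref{thm:Sauer}, $\pi_C(5d)\le(5e)^d<1.9^{5d}$, so $M_{50d}(C)\le5d$.
The bound for larger $k$ follows from Claim~\ref{clm:merge}.
\end{proof}

\end{document}
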